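# Exact Horizon Exponents for Derivatives and Perturbations in Interactive Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Interactive inverse reinforcement learning (IIRL) can be posed as a bi-level problem whose two objectives are built from the soft value of a Markov game. Solving it requires derivatives of this value, which are either estimated directly or obtained by solving perturbed games. This paper asks how many simulator calls these tasks need when the horizon $H$ is long and the state space is arbitrarily large. We determine both costs up to logarithmic factors. Estimating the $n$-th derivative to accuracy $\varepsilon$ takes $\tilde\Theta(H^{1+\lfloor\log_2 n\rfloor}\varepsilon^{-2})$ calls, so the cost gains a factor of $H$ each time the order doubles. Estimating the value after a perturbation of fixed size $R$, to fixed accuracy $\varepsilon$, takes $\tilde\Theta(H^k)$ calls when $\psi^k(R)<2\varepsilon<\psi^{k-1}(R)$. Here $\psi^k$ is the $k$-th iterate of $\psi(D)=\ln\frac{e^D-1}{D}-1+\frac{D}{e^D-1}$. The lower bounds hold for all adaptive randomized algorithms.

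## 1 Introduction

Inverse reinforcement learning (IRL) explains the behavior of an expert by a reward function. In the maximum causal entropy model [2], the reward determines the behavior through a soft Bellman equation. Mao, Liu, Xu and Zhu [1] extend this model to a learner that acts alongside the expert. Their lower level fits the expert's reward, and their upper level tunes the learner's reward so that the induced joint policy earns a high return.

The hypergradient of this problem contains second derivatives of the soft value. Theorem 6.2 of [1] assigns cost $\mathcal O(H^2)$ to computing it directly, and cost $\mathcal O(H)$ to approximating it by simultaneous perturbation (SPSA), which solves perturbed games. This count treats the numbers of trajectories and training epochs as constants. It leaves open what either route costs at a prescribed accuracy.

It also raises a question about higher orders. The second factor of $H$ arises because differentiation places one trajectory sum inside another. Each further derivative nests one more sum, which suggests a cost of $H^n$ at order $n$, while the SPSA count suggests a cost of $H$ at every order. We show that the correct exponent is the number of binary digits of $n$.

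**Contribution statement.** We make three contributions.

First, we give an estimator of the $n$-th derivative that uses $\tilde{\mathcal O}(H^{1+\lfloor\log_2 n\rfloor}\varepsilon^{-2})$ calls. In particular, the Hessian of the bi-level objective costs no more than its gradient, up to logarithmic factors.

Second, we give an exact reduction from a game with reward range $D$ to a game with any reward range above $\psi(D)$. One step of the new game is simulated with logarithmically many rollouts of the old one. Iterating the reduction evaluates a perturbed game.

Third, we prove matching lower bounds. They identify the integer exponent of $H$ for every order $n$, and for every pair $(R,\varepsilon)$ other than the thresholds where the exponent jumps.

## 2 Related work

**Derivatives in IRL and bi-level RL.** Schlaginhaufen and Kamgarpour [3] derive the first three derivatives of the regularized optimal value. The second is the part of the return variance caused by the actions, a decomposition studied for games in [4]. Thoma et al. [5] estimate hypergradients from trajectories of the lower-level policy. DiCE [6] estimates derivatives of every order from single trajectories, but it differentiates an explicit policy. Here the policy depends on the parameter through a Bellman equation.

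**Planning with a simulator.** Sparse sampling [7] has a cost independent of the number of states and exponential in the horizon. SmoothCruiser [8] estimates a soft value with $\tilde{\mathcal O}(\varepsilon^{-4})$ calls at a fixed discount. Multilevel methods give polynomial rates in $\varepsilon$ for regularized problems [9] and the rate $\varepsilon^{-2}$ for smooth nested expectations of fixed depth [10]. These results concern the accuracy and do not determine the exponent of the horizon. Our series are close in spirit to the expansion of Goldberg and Chen [11] for optimal stopping, and our reduction uses value functions as martingale penalties, as in information relaxation [12].

**Tools.** The identification of policy iteration with Newton's method is due to Puterman and Brumelle [13]. Our horizon-free estimate for it adapts Tevzadze's argument for quadratic backward equations [14]. We use Bernoulli factories [15] and the Bernoulli races of Dughmi et al. [16]. We measure hardness by squared statistical distance per query, following Ben-David and Blais [17], and use a standard self-normalized supermartingale [18]. The quantity $e^{\psi(D)}$ is Specht's ratio [19] at $e^D$.

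## 3 Model and problem statement

**Markov game.** The game has finite state and joint action spaces, horizon $H$, a transition kernel $P$ and a random initial state $s^0$. States carry their time index, and there is no discounting. Write $PU(s,a)=E[U(s')\mid s,a]$. Following [1, Appendix B], a reward $r$ induces

$$V_r(s)=\ln\sum_a e^{r(s,a)+PV_r(s,a)},\qquad \pi_r(a|s)=e^{r(s,a)+PV_r(s,a)-V_r(s)},$$

with $V_r=0$ at time $H$. We take linear rewards for the learner and the expert, so the joint policy is $\pi=\pi_{r_\theta}$ with $r_\theta=\theta_l^\top\phi_l+\theta_e^\top\phi_e$.

**Knowledge and goal of the learner.** The current game is already solved, in the sense that $\pi$ can be sampled. The learner wants to know the effect of changing the reward in a direction $g(s,a)$. One *call* does one of the following:

- draws $s^0$;
- draws $a\sim\pi(\cdot|s)$ at a chosen state;
- returns $g(s,a)$ and a draw from $P(\cdot|s,a)$ at a chosen pair.

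Our algorithms query only states they have already seen. Our lower bounds allow arbitrary states, and hold even when $g$ and $\pi$ are known.

**Assumption 3.1.** The direction $g$ is nonnegative, and its sum along any trajectory from any state is at most $1$.

A direction with values in $[0,1]$ satisfies this after division by $H$. Signed directions are covered by Corollary 6.2.

## 4 Problem Formulation

The difference $V=V_{r_\theta+tg}-V_{r_\theta}$ satisfies

$$V(s)=\ln E_{a\sim\pi(\cdot|s)}\,e^{tg(s,a)+PV(s,a)}.\tag{1}$$

Define $W(t)=E\,V(s^0)$.

**Derivatives.** Let $\mathcal C_n(H,\varepsilon)$ be the least number of calls with which one algorithm estimates $W^{(n)}(0)$ within $\varepsilon$, with probability at least $2/3$, in every game of horizon $H$.

**Perturbed games.** Let $\mathcal C(H,R,\varepsilon)$ be the same quantity for estimating $W(R)$.

**Relation to the bi-level problem.** Hold the demonstrations fixed, with empirical feature sum $\hat\mu$. We write the two objectives as

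$$L(\theta)=E\,V_{r_\theta}(s^0)-\theta^\top\hat\mu+\tfrac\lambda2\|\theta_e\|^2,\qquad f(\theta)=-\partial_t\,E\,V_{r_\theta+tr_l}(s^0)\big|_{t=0}.$$

The function $L$ has the lower-level gradients used in [1, Lemma 5.1 and Appendix D]. The function $f$ is minus the expected return of $\pi$ under the learner's true reward $r_l$. Thus the derivatives of both objectives are, up to known terms, mixed derivatives of the soft value.

## 5 Algorithm

A *$c$-coin* is a procedure that returns $1$ with probability $c$ and $0$ otherwise. Put $\varphi(x)=e^x-1-x$. We repeatedly use the identity

$$-Ex=E\varphi(x)\quad\text{whenever } Ee^x=1.\tag{2}$$

Both algorithms are built from the following operations.

**Lemma 5.1.** Let $0<D\le D_{\max}$ and $Z_D=4D^2e^{2D}$, and let $\ell\ge1$ be an integer. The constants below depend only on $D_{\max}$.

(a) Given a sampler for $\omega\sim\nu$ and $c(\omega)$-coins, one can sample from the law proportional to $\nu e^{Dc}$ and toss a $(D^{-1}\ln E_\nu e^{Dc})$-coin. Both are exact and use the inputs $\mathcal O(1)$ times in expectation.

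(b) Given coins for $c_1,\dots,c_4$, put $x=D(c_1-c_2+c_3-c_4)$. One can toss a $(\varphi(x)/Z_D)$-coin with error at most $2^{-\ell}$, using $\mathcal O(\ell)$ expected tosses.

Part (b) matters because a coin with a small mean also has a small variance. A sum of $H$ small terms can therefore be estimated with $\tilde{\mathcal O}(1)$ rollouts per term.

### 5.1 Derivatives

Start from $\pi_0=\pi$ and $\rho_0=tg$. Let $J_j(s)$ be the expected remaining sum of $\rho_j$ under $\pi_j$, and let $Q_j=\rho_j+PJ_j$. Define

$$\pi_{j+1}(a|s)\propto\pi_j(a|s)e^{Q_j(s,a)},\qquad \rho_{j+1}(s)=\ln E_{a\sim\pi_j}e^{Q_j(s,a)}-E_{a\sim\pi_j}Q_j(s,a).\tag{3}$$

This is soft policy iteration written in terms of its increments.

**Lemma 5.2.** There is an absolute constant $t_0>0$ such that $J_j(s)$ and $Q_j(s,a)$ extend holomorphically to $|t|<t_0$. On this disc,

$$|J_j(s)|,\ |Q_j(s,a)|\le\Big(\frac{|t|}{2t_0}\Big)^{2^j},\qquad W(t)=\sum_{j\ge0}E\,J_j(s^0).$$

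Hence only the terms with $2^j\le n$ contribute to $W^{(n)}(0)$.

> **Algorithm 1: estimating $W^{(n)}(0)$**
>
> Set $k=\lfloor\log_2n\rfloor$, $\ell=\lceil C_n\ln(2H/\varepsilon)\rceil$ and $D=c/\ell$, with $C_n$ large and $c$ small.
>
> For each of the $\ell+1$ Chebyshev nodes $t$ of $[0,D]$:
> 1. Obtain a $(Q_0/D)$-coin from one rollout of $\pi$.
> 2. For $j<k$, sample $\pi_{j+1}$ by Lemma 5.1(a). To toss a $(Q_{j+1}(s,a)/D)$-coin, roll out $\pi_{j+1}$ from $(s,a)$ and toss an $(\ell\rho_{j+1}/D)$-coin at each nonterminal state. If $Y$ of these return $1$, return $1$ with probability $\min\{Y/\ell,1\}$.
> 3. Average these coins to estimate $F(t)=\sum_{j\le k}E\,J_j(s^0)$.
>
> Interpolate the estimates and return the $n$-th derivative of the interpolant at $0$.

### 5.2 Perturbed games

To reach the exact exponent at a finite perturbation, we use upper and lower bounds on the value together.

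A *wager with stake $D$* is a game with a policy $\pi$ and no running reward, whose terminal states are either won or lost. Its value function equals $D$ at won states and $0$ at lost states. Elsewhere it solves $V=TV$, where

$$TU(s)=\ln E_{a\sim\pi}e^{PU(s,a)}.$$

Its *value* is $E\,V(s^0)\in[0,D]$. The number $W(R)$ is the value of a wager with stake $R$: record the accumulated sum of $g$ in the state, and let the last transition declare a win with that probability.

Let $p(s)$ be the probability of winning from $s$ under $\pi$, and set

$$U_0=Dp,\qquad U_1=\ln\big(1+(e^D-1)p\big).$$

The largest possible gap between these functions is

$$\psi(D)=\max_{p\in[0,1]}\big\{\ln(1+(e^D-1)p)-Dp\big\}=\ln\frac{e^D-1}{D}-1+\frac D{e^D-1}.$$

Fix $D'>\psi(D)$. The *reduced wager* has stake $D'$ and states $(s,m)$, where $m$ is a bit that starts at $0$.

- On arrival at a nonterminal state $s$, including the initial one, the environment sets $m$ to $1$, sets it to $0$, or keeps it, with probabilities proportional to the values at $s$ of
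$$w_1=TU_0-U_0,\qquad w_0=U_1-TU_1,\qquad w_*=D'-U_1+U_0.$$
- The policy at $(s,m)$ is proportional to $\pi(a|s)e^{PU_m(s,a)}$, and $s$ moves according to $P$.
- The reduced wager is won if $m=1$ at the end.

**Lemma 5.3.** The three weights are nonnegative and $w_*>0$. The value of the wager equals $D\cdot\Pr(\text{win})$ plus the value of the reduced wager. A call to the reduced wager can be simulated by the operations of Lemma 5.1 with $\mathcal O_{D,D'}(H\ell)$ expected calls to the wager.

> **Algorithm 2: estimating $W(R)$ when $\psi^k(R)<2\varepsilon$**
>
> 1. Choose stakes with $D_0=R$, $D_{j+1}>\psi(D_j)$ and $D_k<2\varepsilon$.
> 2. For $j<k$, form an estimate $\hat p_j$ of the winning probability of the $j$-times reduced wager from rollouts.
> 3. Return $\sum_{j<k}D_j\hat p_j+D_k/2$.

## 6 Analytical result

### 6.1 Cost of derivatives

**Theorem 6.1.** Fix $n\ge1$ and put $k=\lfloor\log_2n\rfloor$. There are constants $c_n,C_n>0$ such that, for all $H\ge C_n$ and $0<\varepsilon\le c_n$,

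$$\frac{c_nH^{k+1}}{\varepsilon^2(\ln H)^{5k/2}}\ \le\ \mathcal C_n(H,\varepsilon)\ \le\ \frac{C_nH^{k+1}}{\varepsilon^2}\Big(\ln\frac H\varepsilon\Big)^{C_n}.$$

The lower bound holds at $\theta=0$ with two joint actions.

Orders $2$ and $3$ thus have exponent $2$, orders $4$ to $7$ have exponent $3$, and so on.

**Corollary 6.2.** Suppose that $r_l$ and each feature have absolute sum at most $1$ along every trajectory.

(a) In the worst case, a partial derivative of $L$ of order $n$, or of $f$ of order $n-1$, costs $\tilde\Theta(H^{1+\lfloor\log_2n\rfloor}\varepsilon^{-2})$ calls.

(b) Fix $\lambda>0$ and the parameter dimensions. The hypergradient $\nabla_{\theta_l}f-\nabla^2_{\theta_l\theta_e}L\,[\nabla^2_{\theta_e}L]^{-1}\nabla_{\theta_e}f$ costs $\tilde\Theta(H^2\varepsilon^{-2})$ calls. At an interior lower-level solution, the Hessian of $\theta_l\mapsto f(\theta_l,\theta_e^*(\theta_l))$ costs $\tilde{\mathcal O}(H^2\varepsilon^{-2})$ calls.

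The lower bounds apply to SPSA once the calls used to solve the perturbed games are counted. So the constant in the $\mathcal O(H)$ bound of [1] cannot be independent of both the horizon and the state space at a fixed small accuracy.

### 6.2 Cost of a perturbed game

**Theorem 6.3.** Fix $R,\varepsilon>0$ and an integer $k\ge1$ with $\psi^k(R)<2\varepsilon<\psi^{k-1}(R)$. There are constants $c,C>0$, depending on $R$ and $\varepsilon$, such that for all large $H$,

$$\frac{cH^k}{(\ln H)^{5(k-1)/2}}\ \le\ \mathcal C(H,R,\varepsilon)\ \le\ CH^k(\ln H)^{k-1}.$$

For $R=1$ the theorem gives the following ranges, with rounded endpoints.

| Accuracy $\varepsilon$ | Calls |
|---|---|
| $6.2\cdot10^{-2}$ to $0.5$ | $\Theta(H)$ |
| $9.5\cdot10^{-4}$ to $6.2\cdot10^{-2}$ | $\tilde\Theta(H^2)$ |
| $2.3\cdot10^{-7}$ to $9.5\cdot10^{-4}$ | $\tilde\Theta(H^3)$ |
| $1.3\cdot10^{-14}$ to $2.3\cdot10^{-7}$ | $\tilde\Theta(H^4)$ |

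## 7 Conclusion

We have determined the horizon exponents of the two computations behind bi-level IIRL. Each additional factor of $H$ doubles the number of accessible Taylor coefficients of the soft value. For a finite perturbation, it shrinks the worst-case interval of uncertainty from length $D$ to length $\psi(D)$. No adaptive use of the simulator does better.

## References

[1] Y. Mao, S. Liu, S. Xu, M. Zhu. Interactive inverse reinforcement learning of interaction scenarios via bi-level optimization. arXiv:2605.08131, 2026.

[2] B. Ziebart, J. A. Bagnell, A. Dey. Modeling interaction via the principle of maximum causal entropy. ICML, 2010.

[3] A. Schlaginhaufen, M. Kamgarpour. Fast rates for inverse reinforcement learning. arXiv:2605.14599, 2026.

[4] A. Cloud, E. Laber. Variance decompositions for extensive-form games. arXiv:2009.04834, 2020.

[5] V. Thoma, B. Pasztor, A. Krause, G. Ramponi, Y. Hu. Contextual bilevel reinforcement learning for incentive alignment. arXiv:2406.01575, 2024.

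[6] J. Foerster et al. DiCE: The infinitely differentiable Monte-Carlo estimator. ICML, 2018.

[7] M. Kearns, Y. Mansour, A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. Machine Learning, 2002.

[8] J.-B. Grill, O. Darwiche Domingues, P. Ménard, R. Munos, M. Valko. Planning in entropy-regularized Markov decision processes and games. NeurIPS, 2019.

[9] M. Meunier, C. Reisinger, Y. Zhang. Efficient learning for entropy-regularized Markov decision processes via multilevel Monte Carlo. arXiv:2503.21224, 2025.

[10] Y. Syed, G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. ICML, 2023.

[11] D. Goldberg, Y. Chen. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227, 2018.

[12] D. Brown, J. Smith, P. Sun. Information relaxations and duality in stochastic dynamic programs. Operations Research, 2010.

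[13] M. Puterman, S. Brumelle. On the convergence of policy iteration in stationary dynamic programming. Mathematics of Operations Research, 1979.

[14] R. Tevzadze. Solvability of backward stochastic differential equations with quadratic growth. Stochastic Processes and their Applications, 2008.

[15] Ş. Nacu, Y. Peres. Fast simulation of new coins from old. Annals of Applied Probability, 2005.

[16] S. Dughmi, J. Hartline, R. Kleinberg, R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. STOC, 2017.

[17] S. Ben-David, E. Blais. A new minimax theorem for randomized algorithms; and A tight composition theorem for the randomized query complexity of partial functions. FOCS, 2020.

[18] B. Delyon. Exponential inequalities for sums of weakly dependent variables. Electronic Journal of Probability, 2009.

[19] W. Specht. Zur Theorie der elementaren Mittel. Mathematische Zeitschrift, 1960.

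[20] T. Rivlin. Chebyshev Polynomials, second edition. Wiley, 1990.

## A Notation and conventions

Auxiliary symbols are local to each appendix, except that Appendix G continues Appendix F. The constants $c,C$ may change from line to line.

A procedure has *error* $2^{-\ell}$ if, given exact inputs, its output law is within $2^{-\ell}$ of the target in total variation. We analyze nested procedures in a *corrected run*. Whenever such a procedure returns, its output is replaced at no cost by a maximally coupled exact sample.

In the corrected run all inputs are exact. Each invocation uses fresh randomness, so bounds on expected costs multiply across levels.

Suppose the expected total number of calls and invocations is at most $\mathcal T$. With probability at least $19/20-2^{-\ell}\mathcal T$, no output is changed and the total is at most $20\mathcal T$. On this event the real and corrected runs agree. We abort the real run after $20\mathcal T$ calls. It therefore suffices to have $2^{-\ell}\mathcal T\le1/20$ and success probability $9/10$ in the corrected run.

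## B Proof of Lemma 5.1

Toss a $c$-coin a Poisson number of times, with mean $u$. All tosses return $1$ with probability $e^{-u(1-c)}$. We call this the Poisson coin.

**Part (a).** Draw $\omega\sim\nu$ and accept it with probability $e^{-u(1-c(\omega))}\ge e^{-u}$. Repeating until acceptance samples $\nu_u\propto\nu e^{uc}$, as in [16]. Moreover,

$$\ln E_\nu e^{Dc}=\int_0^DE_{\nu_u}c\,du.$$

For the coin, draw $u$ uniformly from $[0,D]$, draw $\omega\sim\nu_u$, and toss the $c(\omega)$-coin.

**Part (b).** Put $d=x/(2D)$. A uniform mixture of the coins $c_1,1-c_2,c_3,1-c_4$ has probability $c=(1+d)/2$. Taylor's formula gives

$$\frac{\varphi(x)}{Z_D}=d^2\int_0^1(1-v)\,e^{-2D(1-v)}\,e^{-4Dv(1-c)}\,dv.$$

A uniform $v$ and a Poisson coin give an exact coin for the integral. It remains to construct a $d^2$-coin.

Use the $c$-coin to run two independent $\pm1$ walks from $0$, each with drift $d$. Each walk never returns to $0$ with probability $|d|$, so neither returns with probability $d^2$. Put $N=4^{\ell+2}$ and $\Lambda=\ln(8N2^\ell)$. Output $0$ as soon as a walk returns. Otherwise, output $1$ at the first time $t$ when both walks have modulus at least $\sqrt{2\Lambda t}$, or at time $N$.

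A path that first returns at time $t$ has probability $(1-d^2)^{t/2}2^{-t}$, which is at most its probability under the fair walk. The fair walk reaches the boundary $\sqrt{2\Lambda t}$ by time $N$ with probability at most $2Ne^{-\Lambda}$. It avoids $0$ for $t$ steps with probability at most $t^{-1/2}$. Hence the probability that we output $1$ and some walk later returns is at most

$$2\big(2Ne^{-\Lambda}+N^{-1/2}\big)=2^{-\ell}.$$

By the same comparison, the procedure is still running after step $t$ with probability at most $(|d|+t^{-1/2})^2$. If $d^2t\ge8\Lambda$, Hoeffding's inequality bounds this probability by $2e^{-\Lambda}$. The expected number of steps is therefore at most

$$1+\sum_{t\le N,\ d^2t<8\Lambda}(2d^2+2/t)+2Ne^{-\Lambda}=\mathcal O(\ell).\qquad\blacksquare$$

## C Proof of Lemma 5.2

For a complex function $u(s,a)$, let $Q^u$ and $V^u$ be its expected remaining sums under $\pi$, and put $A^u=Q^u-V^u$. Use the norm

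$$\|u\|=\max_{s,a}E^\pi\Big[\sum_h|u(s^h,a^h)|\ \Big|\ s,a\Big],$$

where the sum runs over the remaining trajectory, including $(s,a)$. Then $|A^u|\le2\|u\|$ and $E_{a\sim\pi}|A^u(s,a)|^2\le\|u\|^2$.

Reveal a trajectory one action and one state at a time. The terms $A^u(s^h,a^h)$ are among the orthogonal increments of the Doob martingale of $\sum_hu_h$, where $u_h=u(s^h,a^h)$. So, from any state,

$$E\sum_h|A^u(s^h,a^h)|^2\le E\Big|\sum_hu_h\Big|^2\le2E\sum_h|u_h|\sum_{h'\ge h}|u_{h'}|\le2\|u\|^2.\tag{4}$$

Define $\mathcal N(u)(s,a)=\ln E_{a'\sim\pi}e^{A^u(s,a')}$, which does not depend on $a$. We have $|e^z-1-z|\le|z|^2$ for $|z|\le1$, and $|\ln(1+z)|\le2|z|$ for $|z|\le1/2$. Thus $\mathcal N$ is holomorphic on $\|u\|<1/2$, with $|\mathcal N(u)|\le2E_{a'}|A^u|^2$. Bounding the first step separately and using (4) for the rest gives

$$\|\mathcal N(u)\|\le6\|u\|^2.$$

Cauchy's estimates now give absolute constants $r>0$ and $C_1\ge\max\{1,1/r\}$ such that, for $\|u\|,\|v\|\le r$,

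$$\|\mathcal N'(u)\|\le\tfrac12,\qquad\|\mathcal N(u+v)-\mathcal N(u)-\mathcal N'(u)v\|\le C_1\|v\|^2.$$

If $u=tg+\mathcal N(u)$, then $V^u$ solves (1). Apply Newton's method to this equation, starting from $u_0=0$:

$$\tilde\rho_j=tg+\mathcal N(u_j)-u_j,\qquad v_j=(I-\mathcal N'(u_j))^{-1}\tilde\rho_j,\qquad u_{j+1}=u_j+v_j.$$

Then

$$\tilde\rho_{j+1}=\mathcal N(u_j+v_j)-\mathcal N(u_j)-\mathcal N'(u_j)v_j.\tag{5}$$

Set $t_0=1/(8C_1)$ and let $|t|<t_0$. Since $\|\tilde\rho_0\|\le|t|$, induction gives

$$\|v_j\|\le2\|\tilde\rho_j\|,\qquad4C_1\|\tilde\rho_j\|\le(4C_1|t|)^{2^j},\qquad\sum_{i\le j}\|v_i\|\le4|t|\le r.$$

All iterates are holomorphic in $t$, and they converge uniformly to a solution.

It remains to identify the iterates with (3) for real $t$. Suppose that $\tilde\rho_j=\rho_j$ and $\pi_j\propto\pi e^{Q^{u_j}}$, as holds for $j=0$. Then $\mathcal N'(u_j)v=E_{\pi_j}Q^v-V^v$, so

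$$Q^{v_j}=\rho_j+\big(E_{\pi_j}Q^{v_j}-V^{v_j}\big)+PV^{v_j}.$$

Averaging over $\pi_j$ gives $V^{v_j}=E_{\pi_j}[\rho_j+PV^{v_j}]$. Hence $V^{v_j}=J_j$, and $Q^{v_j}-Q_j$ depends only on the state. It follows that $\pi_{j+1}\propto\pi e^{Q^{u_{j+1}}}$, and (5) becomes $\tilde\rho_{j+1}=\rho_{j+1}$.

Finally, $|J_j|\le2\|\rho_j\|$ and $|Q_j|\le3\|\rho_j\|$, which gives the stated bounds. $\blacksquare$

## D Proof of Lemma 5.3

**The weights.** Let $\pi^{(m)}=\pi e^{PU_m-TU_m}$ be the policy of the reduced wager. Both $U_0$ and $e^{U_1}$ are martingales under $\pi$. By (2),

$$w_1=E_{a\sim\pi}\,\varphi\big(PU_0(s,a)-TU_0(s)\big),$$

$$w_0=E_{a\sim\pi^{(1)},\,s'\sim P}\,\varphi\big(U_1(s')-U_1(s)+TU_1(s)-PU_1(s,a)\big).$$

Put $v^*=\ln((e^D-1)/D)\in(0,D)$. Then $U_0=e^{U_1-v^*}-e^{-v^*}$, so

$$U_1-U_0=v^*-1+e^{-v^*}-\varphi(U_1-v^*).$$

This proves the formula for $\psi$, and shows that

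$$w_*=D'-\psi(D)+\varphi(U_1-v^*)>0.$$

**The value.** Let $V'$ be the value function of the reduced wager. If $s$ is reached with bit $m$, let $m'$ be the updated bit. At terminal states, $m'=m$. We claim that

$$E\,V'(s,m')=V(s)-U_m(s)+mD'.\tag{6}$$

At terminal states this holds because $V=U_0=U_1$. Suppose it holds at the successors of $s$. Then

$$V'(s,m)=\ln E_{a\sim\pi}\big[e^{PU_m-TU_m}\,e^{PV-PU_m+mD'}\big]=V(s)-TU_m(s)+mD'.$$

In particular, $V'(s,1)-V'(s,0)=w_1+w_0+w_*$. From $m=0$, the update therefore has mean $V'(s,0)+w_1=V-U_0$. From $m=1$, it has mean $V'(s,1)-w_0=V-U_1+D'$. This proves (6). Taking $s=s^0$ and $m=0$ gives the value identity.

**The simulation.** One rollout is a $(U_0/D)$-coin. Lemma 5.1(a), with $\omega$ the outcome of a rollout, gives a $(U_1/D)$-coin. Drawing $s'$ first gives $(PU_m/D)$-coins. Applying Lemma 5.1(a) to $\nu=\pi(\cdot|s)$ then gives $(TU_m/D)$-coins and samples of $\pi^{(m)}$. Each of these costs $\mathcal O(H)$ expected calls.

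Put $Z=Z_D+D'$. The formulas for the weights and Lemma 5.1(b) give coins for $w_1/Z$, $w_0/Z$ and $w_*/Z$, each at cost $\mathcal O(H\ell)$. To update the bit, choose one of the three coins uniformly and toss it, repeating until a toss returns $1$. The last coin chosen has the required law. The expected number of rounds is at most $3Z/(D'-\psi(D))$. $\blacksquare$

## E Proofs of the upper bounds

### E.1 Theorem 6.1

Choose $c$ in Algorithm 1 so small that

$$D\le t_0/2,\qquad \ell Z_D/D\le1,\qquad \ell D/(2t_0)^2\le1/2.$$

All $\rho_j$ are nonnegative, and by (2),

$$\rho_{j+1}(s)=E_{a\sim\pi_j}\,\varphi\big(Q_j(s,a)-\ln E_{\pi_j}e^{Q_j}\big).$$

Lemma 5.1 gives a $(\rho_{j+1}/Z_D)$-coin from $\mathcal O(\ell)$ uses of the level-$j$ procedures. Keeping each success with probability $\ell Z_D/D$ gives the coin used in step 2.

From every starting pair, Lemma 5.2 gives $EY=\ell Q_{j+1}/D\le1/2$. After each success, the conditional probability of another is thus at most $1/2$. So $\Pr(Y\ge i)\le2^{-i}$, and truncating $Y$ at $\ell$ causes error at most $2^{-\ell}$.

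Each level multiplies the expected cost by $\mathcal O(H\ell)$. A draw from $\pi_j$ or a $(Q_j/D)$-coin therefore costs $\mathcal O_n(H^{j+1}\ell^j)$. Since $EJ_j(s^0)=E\,Q_j(s^0,a)$ with $a\sim\pi_j$, we can estimate $F$ within $\eta$ at all nodes, with probability $9/10$, from $\mathcal O_n(\eta^{-2}\ell\ln\ell)$ tosses.

By Lemma 5.2, $F^{(n)}(0)=W^{(n)}(0)$ and $|F|\le1$ on $|t|<t_0$. The Taylor polynomial of $F$ of degree $\ell\ge n$ is thus within $2^{-\ell}$ of $F$ on $[0,D]$.

We use two classical facts [20]. Interpolation at Chebyshev nodes has Lebesgue constant $\mathcal O(\ln\ell)$. By Markov's inequality, differentiation increases the supremum norm on $[0,D]$ of a polynomial of degree at most $\ell$ by at most the factor $2\ell^2/D$. Applied to the interpolant minus the Taylor polynomial, they bound the final error by

$$\mathcal O_n\big(\ell^{3n+1}(\eta+2^{-\ell})\big).$$

Take $\eta$ to be a small multiple of $\varepsilon\ell^{-3n-1}$. The expected cost is $H^{k+1}\varepsilon^{-2}\ell^{\mathcal O(n)}$. For $C_n$ large, the error is at most $\varepsilon$ and Appendix A applies. $\blacksquare$

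### E.2 Theorem 6.3

The stakes in Algorithm 2 exist because $\psi$ is continuous. Let $p_j$ be the true winning probabilities. By Lemma 5.3,

$$W(R)-\sum_{j<k}D_jp_j\in[0,D_k].$$

Since $D_k/2<\varepsilon$, a constant number of rollouts per level suffices. A rollout at level $j$ costs $\mathcal O(H(H\ell)^j)$. Take $\ell=\lceil C\ln H\rceil$ and apply Appendix A. $\blacksquare$

## F Properties of the hard distributions

Consider two distributions $\mathcal D_+,\mathcal D_-$ on strings of signs, with average $\bar{\mathcal D}$. A *strategy* is a deterministic decision tree that reads entries of the string. Let $\tau$ be its transcript and $N$ its number of reads, and put

$$\beta(\tau)=\frac{\mathcal D_+(\tau)-\mathcal D_-(\tau)}{\mathcal D_+(\tau)+\mathcal D_-(\tau)}.$$

Under $\bar{\mathcal D}$, this quantity evolves as a martingale started at $0$. The pair is *$K$-hard* if every strategy satisfies $E\beta^2\le EN/K$ under $\bar{\mathcal D}$.

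A *link* is a $C^2$ function $\sigma:\mathbb R\to\mathbb R$ with $\sup|\sigma|<1$ and bounded first and second derivatives. Fix a link and integers $B\ge2$ and $M\ge1$, and put $\delta=B^{-1/2}$. For $b\in\{\pm1\}$, the *lift* of the pair is sampled as follows.

1. Take a tree of depth $B$ in which the children of each node are indexed by $(a,z)\in\{\pm1\}^2$.
2. Independently at each internal node $v$, draw two signs $\xi_{v,+},\xi_{v,-}$, called *shares*, uniformly subject to $\xi_{v,+}\xi_{v,-}=b$.
3. Start a walk at $0$ at the root. Moving from $v$ to its child $(a,z)$ adds $\delta a\,\xi_{v,az}$.
4. Attach $M$ *slots* to each leaf. For slot $i$, let $X_i$ be the position of the walk at its leaf. Independently for each slot, draw a sign $b_i$ of mean $\sigma(X_i)$ and then a string from $\mathcal D_{b_i}$.

The output is the concatenation of these strings. A slot is *under* a share if that share enters its walk.

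For $b=+1$ the increment is $\delta a\xi_{v,+}$, and for $b=-1$ it is $\delta z\xi_{v,+}$. In the game, $a$ will be the action and $z$ the transition noise, so $b$ decides which of them drives the walk.

**Lemma F.1.** If a pair is $K$-hard with $K\ge2$, its lift is $cKB/\ln^{5/2}(KB)$-hard. The constant $c>0$ depends only on the link.

*Proof.* Put $T=\lceil KB\rceil$ and $\Lambda=\log_2T$. Let $P_\pm$ be the transcript laws for $b=\pm1$. Let $P_0$ and $E_0$ refer to the same construction with all shares independent and uniform. Put

$$\mathcal K=\mathrm{KL}(P_0\|P_+)+\mathrm{KL}(P_0\|P_-).$$

Steps 1 to 4 show that every strategy with $1\le N\le T$ satisfies

$$\mathcal K\le C\Lambda^{5/2}\,\frac{E_0N}{KB}.\tag{7}$$

**Step 1: a coupling chosen from the transcript.** Let $\beta_i$ be the value of $\beta$ for the entries read in slot $i$. Given the shares $\xi$, the probability of $\tau$ is a function of $\tau$ times $e^{\mathcal L(\xi)}$, where

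$$\mathcal L(\xi)=\sum_i\mathcal L_i(X_i),\qquad\mathcal L_i(x)=\ln(1+\beta_i\sigma(x)).$$

At each node, call the share with more reads under it *heavy* and the other *light*, breaking ties in a fixed way. Passing through a light share at least halves the number of reads. So a slot that is read lies under at most $\Lambda$ light shares.

Form $\xi^b$ by replacing each light share with $b$ times the heavy share at its node. For fixed $\tau$, this map sends independent uniform shares to the law of the shares under $b$. Hence

$$\frac{P_b(\tau)}{P_0(\tau)}=E_0\big[e^{\mathcal L(\xi^b)-\mathcal L(\xi)}\,\big|\,\tau\big].$$

Jensen's inequality gives $\mathrm{KL}(P_0\|P_b)\le E_0[\mathcal L(\xi)-\mathcal L(\xi^b)]$.

**Step 2: one node at a time.** For a share $e$, let $X_i^{e,\pm}$ be $X_i$ with $\xi_e$ set to $\pm1$. Define

$$\Gamma_e(y)=\tfrac12\sum_{i\text{ under }e}\big[\mathcal L_i(X_i^{e,+}+y)-\mathcal L_i(X_i^{e,-}+y)\big].$$

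Given $\tau$ and all the other shares, $\xi_e$ has mean $\tanh\Gamma_e(0)$.

Replace the light shares in order of depth. Only nodes with a read under their light share change $\mathcal L$. Let $v$ be such a node, with light share $e$ and heavy share $e^*$. When we reach $v$, all slots below it have been shifted by a common amount

$$y_v^b\in\mathcal Y=\{y\in2\delta\mathbb Z:|y|\le2\delta\Lambda\}.$$

This amount depends only on $\tau$ and the shares above $v$. The replacement at $v$ decreases $\mathcal L$ by $(\xi_e-b\xi_{e^*})\Gamma_e(y_v^b)$.

Given $\tau$, the factor $\Gamma_e(y_v^b)$ depends on neither $\xi_e$ nor $\xi_{e^*}$. We may therefore replace each of these shares by its conditional mean. Put

$$\vartheta_e=|\tanh\Gamma_e(0)|,\qquad\Delta_e=\max_{y\in\mathcal Y}|\Gamma_e(y)-\Gamma_e(0)|.$$

On summing over $b$, the terms $b\,\Gamma_e(0)\tanh\Gamma_{e^*}(0)$ cancel. We obtain

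$$\mathcal K\le2E_0\sum_v\big[\vartheta_e|\Gamma_e(0)|+(\vartheta_e+\vartheta_{e^*})\Delta_e\big].\tag{8}$$

**Step 3: bounds on $\Gamma_e$.** Let $E_{j-1}$ condition on all shares and the first $j-1$ reads. Suppose read $j$ is in a slot with position $X$, and changes that slot's value from $\beta$ to $\beta+u_j$. The conditional law of the answer is its law under $\bar{\mathcal D}$, reweighted by

$$\frac{1+(\beta+u_j)\sigma(X)}{1+\beta\sigma(X)}.$$

Since $u_j$ has mean zero under $\bar{\mathcal D}$,

$$E_{j-1}\frac{u_j}{1+(\beta+u_j)\sigma(X)}=0,\qquad\text{and hence}\qquad|E_{j-1}u_j|\le CE_{j-1}u_j^2.\tag{9}$$

Let $\chi$ be the resulting change in the function $\mathcal L_i$. Then

$$\chi'(x)=\frac{u_j\sigma'(x)}{(1+(\beta+u_j)\sigma(x))(1+\beta\sigma(x))}.$$

Thus $|\chi'|,|\chi''|\le C|u_j|$, and $\chi''(x)$ is a bounded predictable multiple of $u_j$ plus $\mathcal O(u_j^2)$. By (9),

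$$E_{j-1}\chi'(X)=0,\qquad|E_{j-1}\chi''(x)|\le CE_{j-1}u_j^2\quad\text{for all }x.$$

Integrating these bounds shows that a read under $e$ has the following effects.

- It changes $\Gamma_e(0)$ by at most $C\delta|u_j|$, with conditional mean at most $C\delta^2E_{j-1}u_j^2$ in modulus.
- It changes $\Gamma_e(y)-\Gamma_e(0)$ by at most $C\delta|y||u_j|$, with conditional mean at most $C\delta|y|E_{j-1}u_j^2$ in modulus.

Give read $j$ the weight $u_j^2+E_{j-1}u_j^2+1/T$. Let $w_e$ be the total weight of the reads under $e$, and let $w$ be the total weight of all reads. If $e$ has a read, then $1/T\le w_e\le9T$.

For adapted variables with $|\zeta_j|\le|u_j|$ and any real $s$, the inequality $e^{x-x^2/2}\le1+x+x^2/2$ shows that

$$\exp\Big(s\sum_j(\zeta_j-E_{j-1}\zeta_j)-\frac{s^2}2\sum_j(\zeta_j^2+E_{j-1}\zeta_j^2)\Big)$$

is a supermartingale. It ever exceeds $T^8$ with probability at most $T^{-8}$.

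Apply this to the normalized changes listed above, for all nonzero $y\in\mathcal Y$ and all $s=\pm2^r$ with $r\in\mathbb Z$ and $T^{-2}\le2^r\le T^2$. For each read index $j$ and each depth, start the process at read $j$, using the share at that depth above the slot being read. This share is known before the read, and every share with a read is covered from its first read onward. There are at most $CT^4$ processes in total.

Choose $|s|$ within a factor of two of $\sqrt{\Lambda/w_e}$. Outside an event of probability $CT^{-4}$, every share then satisfies

$$|\Gamma_e(0)|\le C\delta\sqrt{\Lambda w_e}+C\delta^2w_e,\qquad\Delta_e\le C\delta^2\Lambda\big(\sqrt{\Lambda w_e}+w_e\big).$$

Treating the cases $\delta^2w_e\le1$ and $\delta^2w_e>1$ separately, we also get $\vartheta_e\le\min\{1,C\delta\sqrt{\Lambda w_e}\}$.

**Step 4: summation.** Outside the exceptional event, the term of node $v$ in (8) is at most

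$$C\delta^2\Lambda w_e+C\delta^3\Lambda^2\sqrt{w_e(w_e+w_{e^*})}.$$

Each read lies under $B$ shares, at most $\Lambda$ of which are light. So $\sum_vw_e\le\Lambda w$ and $\sum_v(w_e+w_{e^*})\le Bw$. By the Cauchy–Schwarz inequality, the sum in (8) is at most $C\Lambda^{5/2}w/B$.

The sum always has at most $TB$ nonzero terms, each at most $CT$. The exceptional event therefore contributes at most $C/T$.

To bound $E_0w$, fix the shares and the strings in all slots except $i$. The strategy becomes a strategy for slot $i$, making $N_i$ reads. The string in this slot has density between $1-\sup|\sigma|$ and $2$ with respect to $\bar{\mathcal D}$. Under $\bar{\mathcal D}$, the expected sum of squared increments of $\beta_i$ equals $E\beta_i^2\le EN_i/K$. Changing measure on both sides and summing over slots gives $E_0w\le CE_0N/K$. Since $N\ge1$, (7) follows.

**Step 5: arbitrary strategies.** A strategy with no reads has $\beta=0$. For any other strategy, write $\bar P=(P_++P_-)/2$, with expectation $\bar E$. Stop the strategy after $T$ reads, or as soon as $\bar P(\tau)<P_0(\tau)/2$. Let $N'$ and $\mathcal K$ refer to the stopped strategy. Before stopping we have $P_0\le2\bar P$, so $E_0N'\le2\bar EN$.

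We use the standard bound $\sum(\sqrt P-\sqrt Q)^2\le\mathrm{KL}(P\|Q)$. On transcripts stopped by the second rule, $\bar P\le6(\sqrt{P_0}-\sqrt{\bar P})^2$. These transcripts thus have $\bar P$-probability at most $3\mathcal K$. For the stopped strategy and the lifted pair,

$$\bar E\beta^2=\sum_\tau\frac{(P_+-P_-)^2}{2(P_++P_-)}\le\sum_\tau\big(\sqrt{P_+}-\sqrt{P_-}\big)^2\le2\mathcal K.$$

For the original strategy, therefore, $\bar E\beta^2\le5\mathcal K+\bar EN/T$. Applying (7) to the stopped strategy completes the proof. $\blacksquare$

## G Proofs of the lower bounds and the corollary

### G.1 The games

Let the joint action be $a\in\{\pm1\}$ and let $\theta=0$, so that $\pi$ is uniform. We associate a game with each string.

**Level 0.** Under $b$, the string is uniform among strings of $B$ signs with product $b$. This pair is $B$-hard, since $\beta=0$ until all entries have been read. The game is a corridor of $B$ steps whose state is a sign, initially $+1$. Step $h$ multiplies the sign by entry $h$, whatever the action. If the final sign is $+1$, one more action $a$ earns $g=g_0(a)\in[0,1]$. Everywhere else, $g=0$.

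**Level $j+1$.** The pair is the lift of the level-$j$ pair, with a link $\sigma_j$. At each internal node, the players choose $a$ and the environment draws $z$ uniformly. At a leaf, the environment draws one of the $M$ slots uniformly, and the level-$j$ game of that slot is played.

The level-$j$ game has horizon $(j+1)(B+1)$ and satisfies Assumption 3.1. For fixed $j$ we take $B=\Theta(H)$ and pad with idle steps. Only the corridor transitions depend on the string, so each call reads at most one entry. By Lemma F.1, for large $H$ the level-$j$ pair is $K_j$-hard with

$$K_j\ge\frac{cH^{j+1}}{(\ln H)^{5j/2}},\tag{10}$$

uniformly in $M$. Fixing the random seeds of an algorithm and of the simulator turns the algorithm into a strategy.

**Values.** Fix $B$ and let $M\to\infty$. We claim that the value under $b$ converges in probability to a deterministic $W_j^b(t)$, and that its first $n$ Taylor coefficients at $0$ converge to those of $W_j^b$. Put $G_j=W_j^+-W_j^-$ and $q_j=(1+\sigma_j)/2$. Let $X$ be $\delta$ times a sum of $B$ independent uniform signs.

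At level $0$ the claim is immediate, with $G_0(t)=\ln E_ae^{tg_0(a)}$. At level $j+1$, the value at a leaf is the average of its slot values. These are conditionally independent and bounded uniformly in $M$, as are their first $n$ coefficients by Lemma 5.2. A leaf at position $x$ therefore has limiting value $W_j^-+G_jq_j(x)$. The root value and its coefficients are continuous functions of those at the $4^B$ leaves, so they converge as well.

In the limit, backward induction shows that the value at a node depends only on its depth and position. For $b=+1$ the action decides the increment, so each step of (1) takes the logarithm of the average of two exponentials. For $b=-1$ the environment decides it, so each step takes an ordinary average. The signs of the shares do not affect either operation. This proves the claim and gives

$$G_{j+1}=\ln E\,e^{G_jq_j(X)}-G_j\,Eq_j(X).\tag{11}$$

### G.2 Theorem 6.1

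Use $k=\lfloor\log_2n\rfloor$ lifts with the link $\frac12\sin x$. Take $g_0(a)=\frac12+\alpha a$, with $\alpha\in[0,\frac12]$ to be chosen. By (11),

$$G_0(t)=\frac t2+\ln\cosh(\alpha t),\qquad G_{j+1}=\kappa(G_j),\qquad\kappa(x)=\ln E\,e^{x\sin(X)/4}.$$

The series of $\kappa$ starts with $\kappa_2x^2$, where $\kappa_2=E\sin^2(X)/32$. By the central limit theorem, $\kappa_2\to(1-e^{-2})/64>0$ as $B\to\infty$. Put $m=2^k$ and $r=n-m$, so that $0\le r<m$. The series of the $k$-th iterate of $\kappa$ starts with $\kappa_2^{m-1}x^m$.

Consider the coefficient of $\alpha^{2r}t^n$ in $G_k$. A contributing term of a power $G_0^p$ has exactly $n-2r=m-r$ factors $t/2$, and at most $r$ factors $\ln\cosh(\alpha t)$. Thus $p\le m$, so only $p=m$ contributes. The coefficient is

$$\kappa_2^{m-1}\binom mr2^{-m}.$$

Hence $G_k^{(n)}(0)$ is a polynomial in $\alpha$ of degree at most $n$, with one coefficient bounded away from zero uniformly for large $B$. All norms on such polynomials are equivalent. So some $\alpha\in[0,\frac12]$ gives $|G_k^{(n)}(0)|\ge c'$, where $c'>0$ depends only on $n$.

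Now add an initial step in which the environment chooses uniformly among $M$ independent level-$k$ games. Their signs $b_i$ have mean $0$ under one hypothesis and mean $s=6\varepsilon/c'$ under the other. Assume $\varepsilon$ is small enough that $s\le1/2$. The two limits of $W^{(n)}(0)$ differ by at least $3\varepsilon$. For large $M$, an $\varepsilon$-accurate estimator therefore identifies the hypothesis with probability at least $0.65$.

The likelihood ratio of a transcript is $\prod_i(1+s\beta_i)$. Under the first hypothesis, conditioning on the other slots gives $E\beta_i=0$ and $E\beta_i^2\le EN_i/K_k$. Also, $-\ln(1+x)\le-x+x^2$ for $|x|\le1/2$. The divergence between the transcript laws after $N$ calls is thus at most

$$s^2\sum_iE\beta_i^2\le\frac{s^2N}{K_k}.$$

Pinsker's inequality forces $N\ge cK_k/s^2$, and (10) completes the proof. $\blacksquare$

### G.3 Theorem 6.3

Take $g_0\equiv1$ and $t=R$, so that $G_0=R$. For $j<k-1$, let $p_j^*\in(0,1)$ attain the maximum defining $\psi(D)$ at $D=\psi^j(R)$. Choose a half-line of standard Gaussian measure $p_j^*$. If $X$ were Gaussian and $q_j$ were the indicator of this half-line, (11) would map $\psi^j(R)$ to $\psi^{j+1}(R)$.

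Each indicator is an almost everywhere limit of functions $(1+\sigma)/2$ with $\sigma$ a link. The right side of (11) is $1$-Lipschitz in $G_j$. By dominated convergence and the central limit theorem, we can therefore fix links, depending only on $R$ and $\varepsilon$, such that $G_{k-1}>2\varepsilon$ for all large $B$. Here we use $\psi^{k-1}(R)>2\varepsilon$.

For large $M$, an $\varepsilon$-accurate estimator then identifies $b$ in the level-$(k-1)$ game with probability at least $0.65$. With $N$ calls, the success probability is at most

$$\tfrac12+\tfrac12E|\beta|\le\tfrac12+\tfrac12\sqrt{N/K_{k-1}}.$$

Hence $N\ge0.09K_{k-1}$, and (10) completes the proof. $\blacksquare$

### G.4 Corollary 6.2

The $n$-th derivative of $r\mapsto E\,V_r(s^0)$ is a symmetric multilinear form $\mathsf D$. Splitting each direction into its positive and negative parts reduces the problem to directions $g_1,\dots,g_n$ that satisfy Assumption 3.1. With $g_I=\sum_{i\in I}g_i$, polarization gives

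$$\mathsf D(g_1,\dots,g_n)=\frac1{n!}\sum_{I\subseteq\{1,\dots,n\}}(-1)^{n-|I|}\,\mathsf D(g_I,\dots,g_I).$$

Each $g_I/n$ satisfies Assumption 3.1. Theorem 6.1, with medians to reduce the failure probability, gives the upper bound in (a).

By Lemma 5.2, these derivatives are bounded independently of $H$. The soft value is convex in the reward, so $\nabla^2_{\theta_e}L\succeq\lambda I$. By implicit differentiation, both quantities in (b) are fixed polynomials in the entries of $[\nabla^2_{\theta_e}L]^{-1}$ and in soft-value derivatives of orders two and three. Estimating these derivatives to accuracy $c\varepsilon$ proves the upper bounds in (b).

For the lower bounds, take $\phi_l=\phi_e=r_l=g$, $\hat\mu=0$ and $\theta=0$. Each derivative in (a) then determines $W^{(n)}(0)$ up to a sign and a known additive constant. The hypergradient equals $-\lambda x/(x+\lambda)$ with $x=W''(0)\in[0,C]$. This function has a Lipschitz inverse on that range, so Theorem 6.1 applies with $n=2$. $\blacksquare$

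## H Limitation

The lower bounds use very large state spaces, and do not rule out cheaper methods for small or structured games. The constants depend on $n$ in Theorem 6.1 and on $(R,\varepsilon)$ in Theorem 6.3, and the logarithmic factors are not matched. At a threshold $2\varepsilon=\psi^k(R)$, our bounds only place the exponent between $k$ and $k+1$. Corollary 6.2 assumes linear rewards and holds the demonstrations fixed, as the hypergradient formula of [1] does.
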